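# A Fourth-Root Law for the Generalization of Perturbed Surrogate Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed surrogate policy predicts a direction in $\mathbb R^d$, adds Gaussian noise, and passes the result to a linear combinatorial oracle. When every instance has two feasible solutions, generalization is governed by scalar projections of the prediction. We ask how much harder learning becomes for an arbitrary polytope and an arbitrary bounded black-box cost. Arguments based on Lipschitz continuity multiply the estimation error by $\sqrt d$. We prove that the worst-case factor is $d^{1/4}$, up to universal constants. More generally, the error is controlled by the geometric mean of the scalar and vector complexities of the model, with no logarithmic loss. A matching lower bound holds on the hypercube, for every learning rule and every isotropic perturbation of the same energy. For models with bounded outputs we also obtain a dimension-free bound, optimal up to one logarithm, which covers deep networks of any width.

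## 1 Introduction

### 1.1 The statistical price of a combinatorial layer

Suppose that we must repeatedly minimize a black-box cost $f^0(y,x)$ over a finite set $\mathcal Y(x)\subset\mathbb R^{d(x)}$, for random instances $x$. A surrogate policy predicts a direction $\psi(x)$ and returns

$$\hat y_x(\psi(x)+\sigma G),\qquad\text{where}\quad \hat y_x(\theta)\in\operatorname*{argmax}_{y\in\mathcal Y(x)}\langle y,\theta\rangle$$

and $G$ is a standard Gaussian vector (Berthet et al., 2020). The model $\psi$ is selected from a class $\Psi$ using $n$ sampled instances.

Aubin-Frankowski, De Castro, Parmentier and Rudi (2024) split the excess risk of such policies into perturbation bias, estimation error and optimization error. To control the estimation error, they use that the smoothed cost is $1/\sigma$-Lipschitz in the direction, and they cover the parameter space.

The simplest combinatorial layer is a binary choice. If $\mathcal Y(x)$ has two elements, the smoothed cost depends on a single projection $\langle u,\psi(x)\rangle$ with $\|u\|=1$. If these projections have Rademacher complexity $\tau/\sqrt n$, scalar contraction gives an estimation error of order $\tau/(\sigma\sqrt n)$. Our question is the following.

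> *By what factor can this error grow when the binary choice is replaced by an arbitrary polytope of dimension $d$, with an arbitrary bounded cost on its vertices?*

We show that the answer is $d^{1/4}$. The sample size must therefore be multiplied by $\sqrt d$ in the worst case, where Lipschitz arguments require a factor $d$.

### 1.2 Discussion of the question

**Why not count parameters?** Norm-based bounds control the scalar outputs of many architectures independently of their width. An answer in terms of projections transfers such bounds to all combinatorial layers at once.

**Why is Lipschitz continuity not enough?** Take the constant models $\psi\equiv\theta$ with $\|\theta\|\le\sigma$, for which $\tau\le\sigma$. This ball contains $2^d$ points at mutual distance at least $\sigma/2$. On $n=d$ instances, $2/\sigma$-Lipschitz losses can assign all $2^d$ binary patterns to these points. The Rademacher average is then $1/2\ge\sqrt d\,\tau/(2\sigma\sqrt n)$. Feldman (2016) gives convex examples of this kind. Any improvement must use further properties of Gaussian convolution.

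**Why a fourth root?** In dimension $d$, a Gaussian shift of unknown direction becomes detectable at length $\sigma d^{1/4}$ (Ingster and Suslina, 2003). A typical projection of such a shift has size only $\sigma d^{-1/4}$. A cost can thus react to a signal that projections barely see. Our upper bound shows that no cost can do more.

### 1.3 Related works

**Decision-focused learning.** El Balghiti et al. (2023) treat linear costs, and Balcan et al. (2021) treat risks that are piecewise structured in the parameters. For linear models with Gaussian noise on the weights, PAC-Bayes arguments give dimension-free bounds (McAllester, 2007; Honorio and Jaakkola, 2016). Our lower bound shows that their rate does not extend to nonlinear models perturbed at the output. Fathollah Pour and Ashtiani (2022) convert Euclidean covers of a model into total variation covers of its noisy version, so they retain the complexity of the full vector output.

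**Vector contraction.** Maurer (2016) bounds the complexity of a Lipschitz loss class by the vector complexity of the model, which can be $\sqrt d$ times the scalar one. Foster and Rakhlin (2019) obtain a factor $\sqrt d$, up to logarithms, for $\ell_\infty$-Lipschitz losses. Magen and Shamir (2023) show that size-independent sample complexity for Lipschitz losses is exponential in the norms, even for linear maps. For general models, we know of no earlier improvement on Lipschitz contraction for Gaussian-smoothed costs.

**Tools.** We use Maurey's empirical method (see Carl, 1985) and an iteration inspired by the duality theory of metric entropy (Bourgain et al., 1989; Artstein, Milman and Szarek, 2004). The general duality estimate of Milman (2006) loses logarithms of the ambient dimension. We avoid this loss because the relevant set of gradients becomes simpler at each step.

### 1.4 Contributions

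Theorem 1 bounds the estimation error by the geometric mean of two complexities of the model. Up to a constant, it implies both the empirical process bound of Aubin-Frankowski et al. and the worst-case bound given by Lipschitz contraction. Theorem 2 removes the dimension when the outputs are bounded. Theorem 3 gives the corresponding minimax lower bounds. We study only the estimation error and make no claim about computing an empirical minimizer.

### 1.5 Outline and notation

Section 2 presents the model and the guarantees, and Section 3 proves them. Two technical lemmas are in the appendix.

The letters $C$ and $c_0$ denote positive universal constants that may change between occurrences. The $\epsilon_i$ are independent uniform signs. Norms are Euclidean unless indicated, and $\mathbb B(c,\rho)$ is a closed ball. For a bounded set $A$, we write $h_A(u)=\sup_{a\in A}\langle u,a\rangle$ and $w(A)=\mathbb E\,h_A(G)$. The least number of balls of radius $\rho$ that cover $A$ is $\mathcal N(A,\rho)$.

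## 2 The perturbed policy model and its guarantees

### 2.1 Population and empirical risks

We normalize the cost so that $0\le f^0\le1$, and we fix $\sigma>0$. For i.i.d. instances $X,X_1,\dots,X_n$, set

$$\mathcal R_\sigma(\psi)=\mathbb E\,f^0\big(\hat y_X(\psi(X)+\sigma G),X\big),\qquad
\mathcal R_{n,\sigma}(\psi)=\frac1n\sum_{i=1}^n\mathbb E_G\,f^0\big(\hat y_{X_i}(\psi(X_i)+\sigma G),X_i\big).$$

The estimation error is

$$\Delta_n=\sup_{\psi\in\Psi}|\mathcal R_\sigma(\psi)-\mathcal R_{n,\sigma}(\psi)|.$$

An empirical minimizer has excess $\mathcal R_\sigma$-risk at most $2\Delta_n$. All maps and suprema are assumed measurable. In dimension $d$, the parameter $\lambda$ of Aubin-Frankowski et al. equals $\sigma\sqrt d$. Our statements about dimension are made at fixed $\sigma$.

### 2.2 Weak and strong complexities

**Definition.** The *weak* and *strong* complexities of $\Psi$ are

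$$\tau_n=\sup_{x_1,\dots,x_n}\ \sup_{\sum_i\|u_i\|^2\le1}\mathbb E\sup_{\psi\in\Psi}\sum_{i=1}^n\epsilon_i\langle u_i,\psi(x_i)\rangle,$$

$$\Gamma_n=\max\Big\{\tau_n,\ \sup_{x_1,\dots,x_n}\frac1{\sqrt n}\,\mathbb E\sup_{\psi\in\Psi}\sum_{i=1}^n\langle G_i,\psi(x_i)\rangle\Big\},$$

where the $G_i$ are independent standard Gaussian vectors. We assume $0<\tau_n<\infty$.

If $d(x)\le d$ for all $x$, Lemma 1 below gives $\tau_n\le\Gamma_n\le\sqrt d\,\tau_n$.

**Remark (scalar bounds control $\tau_n$).** Suppose that the scalar class $(x,u)\mapsto\langle u,\psi(x)\rangle$, with $\|u\|\le1$, has Rademacher average at most $A/\sqrt k$ on every sample of every size $k$. Then $\tau_n\le\sqrt{\pi/2}\,A$. To see this, repeat $(x_i,u_i/\|u_i\|)$ exactly $\lfloor k\|u_i\|^2\rfloor$ times, apply the central limit theorem as $k\to\infty$, and compare signs with Gaussians.

### 2.3 Guarantees

**Theorem 1 (geometric mean bound).** *For all feasible sets, costs and instance distributions, and all $s>0$, with probability at least $1-2e^{-s}$,*

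$$\Delta_n\le C\,\frac{\sqrt{\tau_n\Gamma_n}}{\sigma\sqrt n}+\sqrt{\frac s{2n}}.$$

*If $d(x)\le d$ for all $x$, the first term is at most $C\,d^{1/4}\,\tau_n/(\sigma\sqrt n)$.*

For comparison, Maurer's inequality gives $\Gamma_n$ in place of $\sqrt{\tau_n\Gamma_n}$. If the model is $L_{\mathcal W}$-Lipschitz in a parameter ranging over a set with Dudley integral $\mathcal I_{\mathcal W}$, then Dudley's inequality gives $\Gamma_n\le CL_{\mathcal W}\mathcal I_{\mathcal W}$. We then recover the rate $L_{\mathcal W}\mathcal I_{\mathcal W}\sqrt d/(\lambda\sqrt n)$ of Aubin-Frankowski et al. (2024, Section 3.3).

**Theorem 2 (bounded outputs).** *Suppose that $\|\psi(x)-\psi_0(x)\|\le B$ for all $\psi\in\Psi$ and all $x$, for some fixed map $\psi_0$. Let $\eta$ satisfy*

$$\Big(1+\frac B\sigma\Big)\frac{\tau_n}{\sigma\sqrt n}\le\eta\le1.$$

*Then, whatever the dimensions, with probability at least $1-2e^{-s}$,*

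$$\Delta_n\le C\eta\log(e/\eta)+\sqrt{s/(2n)}.$$

The lower bound uses a contextual problem. Instances are pairs $x=(j,\xi)$, and a policy sees only the context $j$.

**Theorem 3 (lower bound).** *Let $d\ge4$, $1\le\kappa\le d^{1/4}$ and $\tau\ge20\,\sigma\kappa\sqrt{\log(e\kappa)}$. There are a finite contextual problem with $\mathcal Y(x)=\{-1,1\}^d$ and a finite class $\Psi$ satisfying*

$$\sup_n\tau_n\le\tau,\qquad\sup_n\Gamma_n\le\kappa^2\tau,\qquad\sup_{\psi,x}\|\psi(x)\|\le\kappa\sigma,$$

*with the following property. For every $n$ and every learning rule, there is an instance distribution under which the expected risk of the learned policy is at least*

$$\min_{\psi\in\Psi}\mathcal R_\sigma(\psi)+c_0\min\Big\{1,\frac{\kappa\tau}{\sigma\sqrt n}\Big\}.$$

*The rule may return any randomized policy that depends only on the context. The same conclusion holds if $\sigma G$ is replaced by any rotation-invariant $Z$ with $\mathbb E\|Z\|^2\le\sigma^2d$.*

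Taking $\kappa=d^{1/4}$ and applying Theorem 1 to empirical risk minimization answers our question.

**Corollary (fourth-root law).** *Let $d\ge4$ and $\tau\ge20\,\sigma d^{1/4}\sqrt{\log(ed)}$. Over all problems of dimension $d$ and all classes with $\tau_n\le\tau$, the largest minimax excess risk for selecting a model from $n$ instances is, up to universal constants,*

$$\min\Big\{1,\ d^{1/4}\frac{\tau}{\sigma\sqrt n}\Big\}.$$

Intermediate values of $\kappa$ show that the geometric mean is optimal for every ratio $\Gamma/\tau\in[1,\sqrt d]$. They also show that Theorem 2 is optimal up to its logarithm when $\sigma\le B\le\sigma d^{1/4}$. We do not know whether that logarithm is needed.

## 3 Main results

The upper bounds rest on one estimate, Proposition 1, for the entropy of the nonlinear part of the smoothed cost on a ball. We prove it in Section 3.2 and chain it in Section 3.3. Section 3.4 gives the lower bound.

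### 3.1 Standard tools and conventions

We use four standard facts. For the first three, see Ledoux and Talagrand (1991, Chapters 1 and 3).

- **(F1)** Sudakov's inequality: $\log\mathcal N(A,\rho)\le Cw(A)^2/\rho^2$.
- **(F2)** Its dual form: for any seminorm $|\cdot|_*$, a Euclidean ball of radius $\rho$ is covered by at most $\exp(C\rho^2(\mathbb E|G|_*)^2/\delta^2)$ balls of $|\cdot|_*$-radius $\delta$.
- **(F3)** If $A_1,\dots,A_N\subset\mathbb B(0,\rho)$, Gaussian concentration gives $w(\bigcup_jA_j)\le\max_jw(A_j)+\rho\sqrt{2\log N}$.
- **(F4)** For probability measures $P,Q$ and an event $A$, data processing gives $Q(A)\log(1/P(A))\le\mathrm{KL}(Q\|P)+\log2$.

**Block vectors.** Let $E=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_n}$. A vector of $E$ is *elementary* if at most one of its $n$ blocks is nonzero. For $u,t\in E$, put $u\cdot t=(\langle u_i,t_i\rangle)_{i\le n}\in\mathbb R^n$. For a nonempty bounded set $T\subset E$, define

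$$\tau(T)=\sup_{\|u\|\le1}\mathbb E\,h_T\big((\epsilon_iu_i)_{i\le n}\big).$$

This quantity is monotone in $T$ and is unchanged by translation or by taking the closed convex hull. Also, $\tau(T-T)=2\tau(T)$.

**Lemma 1.** *For elementary vectors $v_1,\dots,v_k$ and any $u\in E$,*

$$\mathbb E\,h_T\Big(\sum_j\epsilon_jv_j\Big)\le\tau(T)\Big(\sum_j\|v_j\|^2\Big)^{1/2},\qquad w(u\cdot T)\le\tau(T)\|u\|,\qquad w(T)\le\tau(T)\sqrt{\dim E}.$$

*Proof.* Suppose that the law of a random vector $v\in E$ is invariant under changing the sign of any block. Inserting independent signs and conditioning on $v$ gives $\mathbb E\,h_T(v)\le\tau(T)\,\mathbb E\|v\|$. Apply this to $\sum_j\epsilon_jv_j$, to $(\xi_iu_i)_i$ with independent standard Gaussians $\xi_i$, and to $G$. ∎

**Smoothed costs.** Fix measurable functions $g_i:\mathbb R^{d_i}\to[-1,1]$ and set $F_i(\theta)=\mathbb E\,g_i(\theta+G)$. Write

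$$F(t)=(F_i(t_i))_i\in\mathbb R^n,\qquad\nabla F(t)=(\nabla F_i(t_i))_i\in E.$$

Differentiating the Gaussian density gives $\|\nabla F_i\|\le1$ and $\|\nabla^2F_i\|_{\rm op}\le2$. Hence

$$\|\nabla F(t)\|\le\sqrt n,\qquad\|\nabla F(t)-\nabla F(t')\|\le2\|t-t'\|.\tag{3.1}$$

Splitting the noise into two independent halves gives

$$\nabla F_i(\theta)=\mathbb E\,\phi_i(\theta+G/\sqrt2),\qquad\phi_i(z)=\sqrt2\,\mathbb E\big[g_i(z+G/\sqrt2)\,G\big],\qquad\|\phi_i(z)\|\le\sqrt2.\tag{3.2}$$

Finally, the *nonlinear part* of $F$ at a center $c\in E$ is

$$S_c(t)=F(t)-\nabla F(c)\cdot t.$$

### 3.2 Local entropy of the nonlinear part

**Proposition 1.** *If $T\subset\mathbb B(c,r\sqrt n)$ and $\tau(T)\le\tau$, then for all $\delta>0$,*

$$\log\mathcal N\big(S_c(T),\delta\sqrt n\big)\le C\,\frac{\tau^2(r+r^2)}{\delta^2}.$$

The proof has three steps. We represent the gradients of $S_c$ as means of random elementary vectors, use this representation to cover them, and then reduce the problem to balls of smaller radius.

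#### 3.2.1 Sampling the gradients

**Lemma 2.** *Fix $c\in E$ and $r>0$. Put*

$$\bar r=\min(1,r),\qquad\gamma=7\bar r,\qquad K=16+4r^2+2\log(1/\bar r).$$

*There is a probability measure $P$ on elementary vectors such that the set*

$$U=\big\{\mathbb E_Q\,v:\ \mathbb E_Q\|v\|^2\le\gamma^2,\ \mathrm{KL}(Q\|P)\le K\big\}$$

*is bounded, is convex, contains $0$, and satisfies*

$$\|S_c(t)-S_c(t')\|\le\sqrt n\,h_U(t-t')\qquad\text{for all }t,t'\in\mathbb B(c,r\sqrt n).\tag{3.3}$$

*Proof.* Let $P_i=N(c_i,\mathrm{Id}/2)$. Draw $I$ uniformly in $\{1,\dots,n\}$, then $z\sim P_I$, and independently $\zeta\sim N(0,1)$. Let $v$ be the elementary vector whose $I$-th block is $\bar r\zeta\phi_I(z)$, and let $P$ be its law. The constraints on $Q$ are convex and $U\subset\mathbb B(0,\gamma)$. Taking $Q=P$ shows that $0\in U$.

Fix $t,t'$ in the ball. Choose $a\in\mathbb R^n$ with $\|a\|^2=n$ in the direction of $S_c(t)-S_c(t')$. By the mean value theorem, some $\theta\in[t,t']$ satisfies

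$$\frac{\|S_c(t)-S_c(t')\|}{\sqrt n}=\langle u,t-t'\rangle,\qquad u_i=\frac{a_i}n\big(\nabla F_i(\theta_i)-\nabla F_i(c_i)\big).$$

It suffices to show that $u\in U$. We do so by changing the law of $(I,z,\zeta)$.

*The law of $z$.* Put $\ell_i=\|\theta_i-c_i\|$ and $m_i=\min(1,\ell_i)$. Let $L_i$ be the density of $N(\theta_i,\mathrm{Id}/2)$ with respect to $P_i$. Pinsker's inequality and a direct computation give

$$\int|L_i-1|\,dP_i\le2m_i,\qquad\int(L_i-1)^2\,dP_i=e^{2\ell_i^2}-1\le2m_i^2e^{2\ell_i^2}.$$

If $m_i>0$, let $\nu_i$ have density $(|L_i-1|+m_i)/Z_i$ with respect to $P_i$. Its normalizing constant satisfies $m_i\le Z_i\le3m_i$. Put $s_i=Z_i(L_i-1)/(|L_i-1|+m_i)$. If $m_i=0$, take $\nu_i=P_i$ and $s_i=0$. In both cases, (3.2) gives

$$\nabla F_i(\theta_i)-\nabla F_i(c_i)=\int s_i\phi_i\,d\nu_i,\qquad|s_i|\le3m_i.$$

By Jensen's inequality,

$$\mathrm{KL}(\nu_i\|P_i)\le\log\int\Big(\frac{d\nu_i}{dP_i}\Big)^2dP_i\le\log6+2\ell_i^2.$$

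*The law of $I$.* Let $(q_i)$ be the probability vector proportional to $(m_i^2+\bar r^2)$. Since $\sum_im_i^2\le n\bar r^2$,

$$\frac{m_i^2}{2n\bar r^2}\le q_i\le\frac2{n\bar r^2}.$$

*The law of $\zeta$.* Draw $I\sim q$, then $z\sim\nu_I$, then $\zeta\sim N(\mu,1)$ with

$$\mu=\frac{a_Is_I(z)}{nq_I\bar r}.$$

Let $Q$ be the resulting law of $v$. By construction, $\mathbb E_Qv=u$. Moreover,

$$\mathbb E\mu^2\le\sum_i\frac{9a_i^2m_i^2}{n^2q_i\bar r^2}\le18,\qquad\mathbb E_Q\|v\|^2\le2\bar r^2(1+18)\le\gamma^2.$$

Finally, the chain rule and data processing give

$$\mathrm{KL}(Q\|P)\le\log\frac2{\bar r^2}+\log6+2\sum_iq_i\ell_i^2+9.$$

This is at most $K$, because $\sum_iq_i\ell_i^2\le2r^2/\bar r^2\le2(1+r^2)$. ∎

#### 3.2.2 Covering the gradients

**Lemma 3.** *Let $U,\gamma,K$ be as in Lemma 2, and let $D\subset E$ be compact, convex and symmetric. Then $h_D(u)\le\tau(D)\gamma$ for all $u\in U$. If $0<\delta\le\tau(D)\gamma$, then $U$ has a $\delta$-net $V$ for the seminorm $h_D$ with*

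$$\log(2|V|)\le C\,\tau(D)^2\gamma^2K/\delta^2.$$

*Proof.* For elementary $v$, Lemma 1 and symmetry give $h_D(v)\le\tau(D)\|v\|$. The first claim follows from Jensen's inequality.

Let $u=\mathbb E_Qv\in U$ and $k=\lceil64\tau(D)^2\gamma^2/\delta^2\rceil$. Let $\bar v$ be the average of $k$ independent draws from $Q$. Symmetrization and Lemma 1 give

$$\mathbb E\,h_D(\bar v-u)\le2\tau(D)\gamma/\sqrt k\le\delta/4.$$

Thus the event $A_u=\{h_D(\bar v-u)\le\delta/2\}$ has $Q^{\otimes k}$-probability at least $1/2$. By (F4), $P^{\otimes k}(A_u)\ge e^{-2kK}/4$.

The measure $P$ does not depend on $u$, and $A_u\cap A_{u'}=\emptyset$ whenever $h_D(u-u')>\delta$. A maximal family of points separated in this way therefore has at most $4e^{2kK}$ elements. It is the required net. ∎

#### 3.2.3 Shrinking the radius

The next lemma uses a net of $U$ to move every point of $T$ into one of a few smaller Euclidean balls, by a displacement that is small for $h_U$.

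**Lemma 4.** *Let $T\subset\mathbb B(c,\rho)$ and let $D$ be the closed convex hull of $T-T$. Let $U$ be a bounded convex set containing $0$, and let $V$ be a finite $\delta$-net of $U$ for $h_D$. There is a set $T_0\subset T$ with $\log|T_0|\le C\log(2|V|)$ such that every $t\in T$ admits $c'\in T_0$ and $y\in D$ with*

$$\|y\|\le\rho/32,\qquad h_U(t-c'-y)\le3\delta.$$

*Proof.* Put $\beta=96\delta/\rho$. For each $v\in V$, let $z_v$ minimize $h_D(v-z)$ over $\|z\|\le\beta$. The seminorm $|x|_*=\max_{v\in V}|\langle z_v,x\rangle|$ satisfies $\mathbb E|G|_*\le\beta\sqrt{2\log(2|V|)}$. By (F2), the set $T$ is covered by at most $(2|V|)^C$ balls of $|\cdot|_*$-radius $\delta/2$. Form $T_0$ by selecting one point of $T$ from each ball that meets $T$.

For $t\in T$, choose $c'\in T_0$ such that $x=t-c'$ satisfies $|x|_*\le\delta$. Note that $x\in D$. Since $D$ is compact and convex, the minimax theorem gives

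$$\min_{y\in D}\big\{h_U(x-y)+\beta\|y\|\big\}=\sup_{u\in U,\ \|z\|\le\beta}\big\{\langle u,x\rangle-h_D(u-z)\big\}.\tag{3.4}$$

Given $u$ and $z$, choose $v\in V$ with $h_D(u-v)\le\delta$. Then

$$h_D(u-z)\ge h_D(v-z)-\delta\ge h_D(v-z_v)-\delta\ge\langle v-z_v,x\rangle-\delta\ge\langle u,x\rangle-3\delta.$$

So (3.4) is at most $3\delta$. Both terms on its left side are nonnegative, so a minimizer $y$ has the two required properties. ∎

*Proof of Proposition 1.* Let $H(\tau,r,\delta)$ be the supremum of $\log\mathcal N(S_c(T),\delta\sqrt n)$ over all admissible pairs $(c,T)$. Fix such a pair, and let $D$ be the closed convex hull of $T-T$, so that $\tau(D)\le2\tau$. Apply Lemma 2 with $2r$ in place of $r$. The resulting parameters satisfy

$$\gamma\le14r,\qquad\gamma^2K\le C(r+r^2).$$

If $\tau(D)\gamma\le\delta$, then (3.3) and the first claim of Lemma 3 show that $S_c(T)$ has diameter at most $\delta\sqrt n$, so one ball covers it. In particular,

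$$H(\tau,r,\delta)=0\qquad\text{whenever }28\tau r\le\delta.\tag{3.5}$$

Otherwise, apply Lemmas 3 and 4 with accuracy $\delta/12$ and $\rho=r\sqrt n$. They give a set $T_0$ with $\log|T_0|\le C\tau^2(r+r^2)/\delta^2$. For $c'\in T_0$, put

$$T_{c'}=c'+\big(D\cap\mathbb B(0,r\sqrt n/32)\big).$$

These sets lie in $\mathbb B(c,2r\sqrt n)$ and satisfy $\tau(T_{c'})\le2\tau$. By (3.3), every point of $S_c(T)$ is within $\delta\sqrt n/4$ of some $S_c(T_{c'})$.

For $t'\in T_{c'}$, write

$$S_c(t')=S_{c'}(t')+\big(\nabla F(c')-\nabla F(c)\big)\cdot t'.$$

By (3.1) and Lemma 1, the last term ranges over a set of Gaussian width at most $4\tau r\sqrt n$. By (F1), its entropy at radius $\delta\sqrt n/4$ is at most $C\tau^2r^2/\delta^2$. Covering the first term at radius $\delta\sqrt n/2$, we obtain

$$H(\tau,r,\delta)\le C\,\frac{\tau^2(r+r^2)}{\delta^2}+H(2\tau,\ r/32,\ \delta/2).$$

Each substitution multiplies $\tau^2(r+r^2)/\delta^2$ by at most $1/2$, and multiplies $\tau r/\delta$ by $1/8$. The recursion therefore terminates by (3.5), and its terms are dominated by a geometric series. ∎

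### 3.3 Empirical process control

We now balance the cost of locating a point in a Euclidean ball against the entropy within that ball.

**Proposition 2 (contraction inequality).** *If $\tau(T)\le\tau\le\Gamma$ with $\tau>0$, and $w(T)\le\Gamma\sqrt n$, then*

$$w(F(T))\le C\sqrt{\tau\Gamma n}.$$

*Proof.* For $l\ge0$, put $\delta_l=2^{-l}$ and $r_l=2^{-l/2}\sqrt{\Gamma/\tau}$. For $l\ge1$, cover $T$ by balls of radius $r_l\sqrt n$ using (F1). Apply Proposition 1 with accuracy $\delta_l$ to the part of $T$ in each ball.

This assigns to each $t\in T$ a center $c_l(t)\in E$ and a vector $b_l(t)\in\mathbb R^n$. With $u_l(t)=\nabla F(c_l(t))$ and $A_l(t)=b_l(t)+u_l(t)\cdot t$, they satisfy

$$\|t-c_l(t)\|\le r_l\sqrt n,\qquad\|F(t)-A_l(t)\|\le\delta_l\sqrt n.$$

The logarithm of the number of values of $(c_l,b_l)$ is at most

$$C\Big(\frac{\Gamma^2}{r_l^2}+\frac{\tau^2(r_l+r_l^2)}{\delta_l^2}\Big)\le C\tau\Gamma\,2^{3l/2}=:H_l.$$

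Set $u_0=0$, $b_0=0$ and $A_0=0$. Using (3.1), $r_0\ge1$ and $\|F(t)\|\le\sqrt n$, we have for all $l\ge0$

$$\|u_{l+1}(t)-u_l(t)\|\le4r_l\sqrt n,\qquad\|A_{l+1}(t)-A_l(t)\|\le2\delta_l\sqrt n.$$

Partition $T$ according to the value of $(u_l,b_l,u_{l+1},b_{l+1})$. There are at most $e^{2H_{l+1}}$ parts. On each part, $A_{l+1}-A_l$ takes its values in a translate of $(u_{l+1}-u_l)\cdot T$, whose width is at most $4\tau r_l\sqrt n$ by Lemma 1. By (F3),

$$w\big((A_{l+1}-A_l)(T)\big)\le4\sqrt n\,\big(\tau r_l+\delta_l\sqrt{H_{l+1}}\big)\le C\,2^{-l/4}\sqrt{\tau\Gamma n}.$$

Sum over $l$. The residual $(F-A_l)(T)$ has width at most $n\delta_l$, which tends to zero. ∎

*Proof of Theorem 1.* Given a sample $x_1,\dots,x_n$, take

$$g_i(\theta)=f^0(\hat y_{x_i}(\sigma\theta),x_i),\qquad T=\{(\psi(x_i)/\sigma)_{i\le n}:\psi\in\Psi\}.$$

The set $T$ is bounded because $\tau_n<\infty$. It satisfies $\tau(T)\le\tau_n/\sigma$ and $w(T)\le\Gamma_n\sqrt n/\sigma$.

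Apply symmetrization, the comparison of signs with Gaussians, and the bounded differences inequality to each of the two one-sided suprema in $\Delta_n$. With probability at least $1-2e^{-s}$,

$$\Delta_n\le\frac{\sqrt{2\pi}}n\sup_{x_1,\dots,x_n}w(F(T))+\sqrt{\frac s{2n}}.\tag{3.6}$$

Proposition 2 concludes the proof. ∎

*Proof of Theorem 2.* Now $T\subset\mathbb B(c,B\sqrt n/\sigma)$ with $c=(\psi_0(x_i)/\sigma)_i$. Write $F(t)=S_c(t)+\nabla F(c)\cdot t$. Cover the first term by Proposition 1, and the second by (3.1), Lemma 1 and (F1). This gives $\log\mathcal N(F(T),\delta\sqrt n)\le Cn\eta^2/\delta^2$. Dudley's bound, truncated at $\eta$, yields

$$w(F(T))\le Cn\eta+C\sqrt n\int_\eta^1\sqrt{\log\mathcal N(F(T),\delta\sqrt n)}\,d\delta\le Cn\eta\log(e/\eta).$$

Insert this in (3.6). ∎

**Remark (inexact oracles).** Only the boundedness and measurability of the $g_i$ were used. Theorems 1 and 2 therefore also hold when $\hat y_x$ is a fixed heuristic.

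### 3.4 The lower bound on the hypercube

We encode one bit per context in the correlation between two halves of the predicted direction. A random code hides these bits from linear projections.

*Proof of Theorem 3.* Put

$$m=\max\{1,\lfloor\kappa^4/4\rfloor\},\qquad\alpha=\frac{\sigma}{2m^{1/4}},\qquad N=\Big\lfloor\Big(\frac{\tau}{14\alpha}\Big)^2\Big\rfloor.$$

Then $\kappa^4/8\le m\le\kappa^4$ and $4m\le d$. The assumption on $\tau$ gives $N\ge m\log(em)$ and $\sqrt N\ge c_0\kappa\tau/\sigma$.

*The problem.* Instances are pairs $(j,\xi)\in\{1,\dots,N\}\times\{-1,1\}$. The cost is

$$f^0(y,(j,\xi))=\frac{1-\xi g(y)}2,\qquad g(y)=\tanh\Big(\frac1{\sqrt m}\sum_{k=1}^my_ky_{m+k}\Big).$$

*The models.* For $b\in\{-1,1\}^N$, let $a_j(b)\in\{-1,1\}^m$ be given by Lemma 5 in the appendix, and set

$$\psi_b(j)=\alpha\,\big(a_j(b),\ b_ja_j(b),\ 0\big)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{d-2m}.$$

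These vectors have norm $\alpha\sqrt{2m}\le\kappa\sigma$. Lemma 5 and the first inequality of Lemma 1, which accounts for repeated contexts, give $\tau_n\le7\alpha\sqrt N\le\tau/2$ for all $n$. Only $2m$ coordinates are nonzero, so $\Gamma_n\le\sqrt{2m}\,\tau_n\le\kappa^2\tau$.

Let $Z$ be any perturbation allowed in the theorem, for instance $\sigma G$. By Lemma 6, there is $\mu\in[c_0,1]$ such that

$$\mathbb E\,g\big(\hat y(\psi_b(j)+Z)\big)=\mu b_j\qquad\text{for all }b,j.\tag{3.7}$$

*The distributions.* We finish with Assouad's argument. Put $\beta=\frac\mu3\min\{1,\sqrt{N/n}\}$. Under $P_b$, let $j$ be uniform and let $\mathbb E[\xi\mid j]=\beta b_j$.

For a policy that sees only $j$, let $\pi_j\in[-1,1]$ be the mean of $g$ at its decision in context $j$. Its risk under $P_b$ is

$$\frac12-\frac\beta{2N}\sum_jb_j\pi_j.$$

By (3.7), the best risk in $\Psi$ is $(1-\beta\mu)/2$.

If $b$ and $b'$ differ in one coordinate, then

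$$\mathrm{KL}(P_b\|P_{b'})=\frac\beta N\log\frac{1+\beta}{1-\beta}\le\frac{4\beta^2}N.$$

By Pinsker's inequality, the laws of the two samples are within total variation distance $\beta\sqrt{2n/N}\le\mu/2$. For uniformly random $b$, the learned policy therefore satisfies $\mathbb E[b_j\pi_j]\le\mu/2$ for every $j$. Its excess risk, averaged over $b$, is at least

$$\frac{\beta\mu}4=\frac{\mu^2}{12}\min\{1,\sqrt{N/n}\}.$$

Some $b$ attains at least this average. ∎

### The case of deep networks

Consider the ReLU models of depth $L\ge2$

$$\psi(x)=\Phi_xW_L\big(W_{L-1}\cdots(W_1z_x)_+\cdots\big)_+,\qquad\prod_{k=1}^L\|W_k\|_F\le M,$$

where the instance features satisfy $\|z_x\|\le1$ and $\|\Phi_x\|_{\rm op}\le1$. The widths are arbitrary.

**Proposition 3.** *For this class, $\|\psi(x)\|\le M$ and $\tau_n\le CM\sqrt L$. Hence Theorem 2 applies with*

$$\eta=C\Big(1+\frac M\sigma\Big)\frac M\sigma\sqrt{\frac Ln}$$

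*as soon as this quantity is at most one.*

*Proof.* The norm bound is immediate. By homogeneity, assume that $M=1$ and that every $\|W_k\|_F\le1$. Let $\mathcal H$ be the class of scalar ReLU networks of depth $L$ with these norm bounds. Theorem 1 of Golowich, Rakhlin and Shamir (2018) states that, for all inputs $z_i$,

$$\mathbb E\sup_{h\in\mathcal H}\sum_i\epsilon_ih(z_i)\le\big(1+\sqrt{2L\log2}\big)\Big(\sum_i\|z_i\|^2\Big)^{1/2}.\tag{3.8}$$

Write $\Phi_{x_i}^\top u_i=s_ie_i$ with $s_i\ge0$, $\|e_i\|=1$ and $\sum_is_i^2\le1$. The units of the last hidden layer have the form $\beta_ph_p$, with $h_p\in\mathcal H$ and $\sum_p\beta_p^2\le1$. The Cauchy–Schwarz inequality in $W_L$ gives

$$\sum_i\epsilon_i\langle u_i,\psi(x_i)\rangle\le\Big(\sum_p\beta_p^2\Big\|\sum_i\epsilon_is_ih_p(z_{x_i})e_i\Big\|^2\Big)^{1/2}\le\sup_{\|v\|\le1,\ h\in\mathcal H}\sum_i\epsilon_is_i\langle v,e_i\rangle h(z_{x_i}).$$

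Both $\langle v,e_i\rangle$ and $h(z_{x_i})$ lie in $[-1,1]$. Use $ab=((a+b)^2-(a-b)^2)/4$, scalar contraction, and (3.8) with inputs $s_iz_{x_i}$. The expectation of the right side is then at most $2(2+\sqrt{2L\log2})$. ∎

The sample complexity of these perturbed policies is therefore polynomial in $M/\sigma$ and $L$. It does not depend on the widths, the output dimension or the number of feasible solutions.

## Appendix A. Technical lemmas

**Lemma 5.** *Let $N\ge m\log(em)$. There are vectors $a_j(b)\in\{-1,1\}^m$, for $j\le N$ and $b\in\{-1,1\}^N$, with the following property. If $t_j(b)=(a_j(b),b_ja_j(b))$, then the set $T=\{(t_j(b))_{j\le N}:b\in\{-1,1\}^N\}$ satisfies $\tau(T)\le7\sqrt N$.*

*Proof.* Draw all entries of all the $a_j(b)$ as independent uniform signs. For a set $J$ of $m$ distinct vectors $b$ and fixed signs $(\zeta_{b,j})_{b\in J,\,j\le N}$, put

$$W=\Big(\sum_{b\in J}\zeta_{b,j}\,t_j(b)\Big)_{j\le N}.$$

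Split $W$ into two halves, according to the two components of $t_j(b)$. Each half has $Nm$ independent coordinates. Each coordinate $S$ is a sum of $m$ independent signs, so $\mathbb E\,e^{S^2/(4m)}\le\sqrt2$. The squared norm of a half therefore exceeds $12Nm^2$ with probability at most $2^{Nm/2}e^{-3Nm}$.

There are at most $2^{2Nm}$ choices of $(J,\zeta)$, and $2\cdot2^{5Nm/2}e^{-3Nm}<1$. We can thus fix a realization in which $\|W\|\le5m\sqrt N$ for all choices.

Let $\|u\|\le1$ and put $\Lambda(b)=\sum_j|\langle u_j,t_j(b)\rangle|$. For every $J$, a suitable choice of signs gives

$$\sum_{b\in J}\Lambda(b)=\langle u,W\rangle\le5m\sqrt N.$$

So fewer than $m$ vectors $b$ have $\Lambda(b)>5\sqrt N$. For each of these, $\sum_j\epsilon_j\langle u_j,t_j(b)\rangle$ is sub-Gaussian with variance proxy $2m$. For all other $b$, this sum is at most $5\sqrt N$. Consequently,

$$\mathbb E\max_b\sum_j\epsilon_j\langle u_j,t_j(b)\rangle\le5\sqrt N+2\sqrt{m\log m}\le7\sqrt N.\qquad∎$$

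**Lemma 6.** *In the setting of Section 3.4, let $Z$ be rotation-invariant with $\mathbb E\|Z\|^2\le\sigma^2d$. Then (3.7) holds for some $\mu\in[c_0,1]$.*

*Proof.* The oracle takes coordinatewise signs, and ties in the first $2m$ coordinates have probability zero. The law of $Z$ is invariant under coordinate sign changes, and $\tanh$ is odd. Thus (3.7) holds with

$$\mu=\mathbb E\tanh\Big(\frac1{\sqrt m}\sum_{k=1}^m\operatorname{sign}(\alpha+Z_k)\operatorname{sign}(\alpha+Z_{m+k})\Big).$$

Condition on the absolute values of the coordinates of $Z$. Let $M$ count the indices $k\le m$ for which both $|Z_k|<\alpha$ and $|Z_{m+k}|<\alpha$. The corresponding products equal one, and the others are independent uniform signs. The argument of $\tanh$ is therefore $M/\sqrt m+S$, where $S$ is symmetric with variance at most one.

The function $s\mapsto\mathbb E\tanh(s+S)$ is increasing and vanishes at zero. By Chebyshev's inequality, its derivative on $[0,1]$ is at least $\frac34\cosh(3)^{-2}$. Hence

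$$\mu\ge c_0\,\mathbb E\min\{1,M/\sqrt m\}.$$

Write $Z=RG/\|G\|$ with $R\ge0$ independent of $G$, and consider the events

$$\{R\le2\sigma\sqrt d\}\qquad\text{and}\qquad\Big\{\sum_{k>2m}G_k^2\ge d/4\Big\}.$$

The first has probability at least $3/4$ by Markov's inequality. Since $d-2m\ge d/2$, the second has probability at least $1/12$ by the Paley–Zygmund inequality. These two events and the vector $(G_1,\dots,G_{2m})$ are mutually independent.

On both events, $|Z_k|\le4\sigma|G_k|$. Then $M\ge M'$, where $M'$ counts the $k\le m$ with $\max(|G_k|,|G_{m+k}|)<m^{-1/4}/8$. This variable is binomial with parameters $m$ and $p$, where $c_0\le p\sqrt m\le1$. Using $\min(1,s)\ge s-s^2/4$, we get

$$\mathbb E\min\{1,M'/\sqrt m\}\ge p\sqrt m-\frac{p+p^2m}4\ge\frac{p\sqrt m}2.$$

Thus $\mu$ is bounded below by a universal constant. ∎
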